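# Beyond Gradient Scarcity: Convergence and Limits of Bilevel Optimization for Graph Learning

Claude

*Autonomous unpublished manuscript*

**Résumé** – Lorsque les poids d'un graphe sont appris par optimisation biniveau sur un modèle laplacien, les arêtes distantes des étiquettes sont peu supervisées. Nous déterminons où aboutit malgré tout l'entraînement. Sur tout graphe, les prédictions sur les nœuds de validation convergent vers un état d'une liste finie qui ne dépend que des étiquettes. Lorsqu'une tâche binaire est résolue, l'hypergradient se concentre sur une coupe, aussi éloignée des étiquettes soit-elle. Enfin, tout minimum local est global, mais faire mieux qu'un prédicteur constant est NP-difficile.

**Abstract** – When edge weights are learned by bilevel optimization over a Laplacian model, edges far from the labels receive tiny hypergradients. This describes one iteration, and we ask where the whole training ends. We prove a lower bound on the total hypergradient whose constant does not depend on the graph. It implies that, on every graph and from every initialization, the outer predictions of hypergradient descent on the log-weights converge to one of finitely many states determined by the labels alone. When a binary task is fitted, we find the exact asymptotics: the weights follow power laws, the graph splits into cells, and the hypergradient concentrates on the edges between cells, however far they are from the labels. Whether the labels can be fitted is a combinatorial question. Every local minimum is global, yet beating a constant predictor is NP-hard. For a fixed number of labels, the optimal loss is computable in almost linear time.

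## 1 Introduction

A graph-based predictor depends on the quality of its graph. In Semi-Supervised Learning (SSL), part of the labels is therefore often spent on learning the edge weights. Let $\mathcal G=(V,E)$ be a connected graph with weights $A_e>0$ and Laplacian $L=\sum_e A_e b_eb_e^\top$, where $b_e^\top f=d_ef=f_i-f_j$ for $e=ij$. Labels $y_i\in[0,1]$ are given on disjoint nonempty sets $V_{tr}$ and $V_{out}$, of sizes $m_{tr}$ and $m_{out}$, and $m=m_{tr}+m_{out}$. The *inner* problem is the Laplacian regularization

$$u=\arg\min_{Y}\ \frac1{m_{tr}}\sum_{s\in V_{tr}}(Y_s-y_s)^2+\frac{\lambda}{|E|}Y^\top LY. \tag{1}$$

The *outer* problem, called edge refinement, is to minimize over the weights

$$F=\frac1{m_{out}}\sum_{v\in V_{out}}(u_v-y_v)^2. \tag{2}$$

We keep the weights positive by writing $A_e=e^{\theta_e}$. The *hypergradient* $\nabla F$ is taken with respect to $\theta$, so its entries are $A_e\,\partial F/\partial A_e$. We study hypergradient descent:

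$$\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t),\qquad 0<\eta\le 2/5,\qquad F_t=F(\theta_t). \tag{3}$$

**Remark:** multiplying all weights by $\lambda m_{tr}/|E|$ only translates $\theta$. We absorb this factor, so that $u=B^{-1}Sy$ with $B=S+L$, where $S$ is the diagonal indicator matrix of $V_{tr}$. Our results thus hold for every $\lambda>0$. Unmarked norms are Euclidean.

Ghanem, Vaiter and Keriven [8] bounded the hypergradient of an edge by a quantity that decays exponentially with its distances to $V_{tr}$ and $V_{out}$, at a rate set by the conditioning of $B$. This *gradient scarcity* suggests that training may stall and that remote edges are never learned. A bound at fixed weights cannot decide either point. The weights may tend to $0$ or $\infty$, so the conditioning degenerates and the iterates need not approach any critical point.

**Contribution:** we determine where (3) ends.

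- On every graph, the total hypergradient can be small only near a finite set of prediction vectors that depends on the labels alone. The outer predictions always converge to one of them (Theorem 3.1). For binary labels, an explicit loss threshold, independent of the graph, guarantees convergence to zero loss (Theorem 3.3).
- On every binary run whose loss tends to zero, $\eta t\,\nabla F(\theta_t)$ converges to a rational vector supported on a cut (Theorem 4.1). Any connected region separating $V_{out}$ from $V_{tr}$ then keeps a non-vanishing share of the hypergradient, however remote it is (Corollary 4.2).
- The outer problem has no spurious local minimum, is NP-hard to approximate beyond the trivial value, and reduces to graph minors of size $O(m^4)$ (Section 5).

## 2 Related work

Bilevel graph learning was proposed in [6]. The lack of supervision on distant edges was identified in [5] for joint training and established for bilevel training in [8]. General bilevel theory [7] gives approximate stationarity under uniform strong convexity of the inner problem, which fails here.

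Problem (2) is also the problem of training a resistor network. McGinnis, Li and Mori [15] prove local exponential convergence for such networks near a solution satisfying a coercivity condition. Theorem 3.3(ii) is a counterpart with a loss threshold that is uniform over graphs, while Theorem 3.1 is global. Recovering weights from currents and potentials is central in [1], and the link between extreme weights and optimal spanning forests appears in [4].

Section 4 builds on the study of implicit bias. Margin monotonicity is due to Lyu and Li [14], and gradient alignment for homogeneous models to Ji and Telgarsky [11]. Cai et al. [2] treat nearly homogeneous models through an offset margin, which we borrow in the first step of Lemma 4.3. Their description of the limit assumes that the gradient is uniformly close to a homogeneous field, which is false here, and they leave gradient alignment open. We obtain both in our setting by another argument.

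In Section 5, the hardness proof amplifies a gap from [9]. The underlying exact problem, partitioning a graph into two connected parts containing prescribed nodes, is known to be NP-complete [10]. The count of branch nodes in Theorem 5.3 follows an idea used for distance-preserving minors [13].

## 3 Hypergradient scarcity during training

We first describe the states at which the hypergradient may vanish. A *pattern* $\pi=(\mathcal I,\mathcal J)$ consists of a partition $\mathcal I$ of $V_{tr}\cup V_{out}$ and a partition $\mathcal J$ of $V_{tr}$. Let $\mathcal L_\pi$ be the affine space of vectors $x$, indexed by the labelled nodes, such that

$$x\text{ is constant on each }I\in\mathcal I,\qquad \sum_{s\in J}x_s=\sum_{s\in J}y_s\ \text{ for each }J\in\mathcal J.$$

Let $\mathcal L^{out}_\pi$ be its projection on the coordinates $V_{out}$. When it is nonempty, let $z_\pi$ be its closest point to $y_{out}$. The set $\mathcal C=\{z_\pi\}$ is finite and does not involve the graph. Partitions into singletons give the perfect fit $y_{out}$. We call the other elements *collapsed states*. One example is the constant prediction equal to the mean training label.

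**Theorem 3.1.** *There is $c>0$, depending only on the labels, such that for every connected graph and every $\theta$,*

$$\|\nabla F(\theta)\|_1\ \ge\ c\,\operatorname{dist}(u_{out},\mathcal C)^2. \tag{4}$$

*From every initialization, the outer predictions along (3) converge to a point of $\mathcal C$. At most $2|E|/(\eta c^2\varepsilon^4)$ iterates are at distance $\varepsilon$ or more from $\mathcal C$.*

We will use a classical representation of $u$. A *rooted forest* $T$ is a spanning forest of $\mathcal G$ with one training node chosen as root in each tree. Write $\theta(T)=\sum_{e\in T}\theta_e$. The all-minors matrix-tree theorem [3] gives $\det B=Z:=\sum_Te^{\theta(T)}$. It also shows that, when $T$ is drawn with probability $e^{\theta(T)}/Z$, the entry $(B^{-1}S)_{vs}$ is the probability that $s$ is the root of $v$. Hence

$$u_v=\mathbb E\,[\,y_{\mathrm{root}(v)}]\in[0,1]. \tag{5}$$

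**Lemma 3.2.** *Each $u_v$ is $\frac12$-Lipschitz in $\theta$, and $F(\theta-s\nabla F)\le F-\frac s2\|\nabla F\|^2$ for $0\le s\le 2/5$.*

*Proof.* Fix a direction $\xi$ and let $N=\xi(T)$. Since $B\succeq A_eb_eb_e^\top$,

$$\operatorname{Var}N=\partial_\xi^2\log\det B=\sum_e\xi_e^2A_e\,b_e^\top B^{-1}b_e-\operatorname{tr}\big[(B^{-1}\partial_\xi B)^2\big]\le\|\xi\|^2.$$

By (5), $\partial_\xi u_v=\operatorname{Cov}(y_{\mathrm{root}(v)},N)$ and $\partial^2_\xi u_v=\mathbb E[(y_{\mathrm{root}(v)}-u_v)(N-\mathbb EN)^2]$. Their absolute values are at most $\|\xi\|/2$ and $\|\xi\|^2$. Thus $|\partial_\xi^2F|\le\frac52\|\xi\|^2$, and Taylor's formula concludes. □

*Proof of Theorem 3.1.* Let $r$ equal $u-y$ on $V_{out}$ and $0$ elsewhere, and let $p=B^{-1}r$. Differentiating $Bu=Sy$ gives $\partial F/\partial\theta_e=-\frac2{m_{out}}A_e\,d_eu\,d_ep$. So

$$\|\nabla F\|_1=\frac{2\Gamma}{m_{out}},\qquad \Gamma=\sum_eA_e|d_eu||d_ep|.$$

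Apply a Lipschitz function $\phi:\mathbb R\to\mathbb R$ entrywise. Both $|\phi(u)^\top Lp|$ and $|\phi(p)^\top Lu|$ are at most $\operatorname{Lip}(\phi)\Gamma$. As $Lp=r-Sp$ and $Lu=S(y-u)$, this reads

$$\Big|\sum_{v\in V_{out}}r_v\phi(u_v)-\sum_{s\in V_{tr}}p_s\phi(u_s)\Big|\le\operatorname{Lip}(\phi)\Gamma,\qquad\Big|\sum_{s\in V_{tr}}(y_s-u_s)\phi(p_s)\Big|\le\operatorname{Lip}(\phi)\Gamma. \tag{6}$$

Only labelled nodes appear on the left-hand sides.

Fix $\sigma>0$ with $\sigma^2\ge\Gamma$. Sort the values of $u$ on the labelled nodes and split the list at every gap larger than $\sigma$. This defines $\mathcal I$. Do the same with the values of $p$ on $V_{tr}$ to define $\mathcal J$. The indicator of a block is a $(1/\sigma)$-Lipschitz function of the values. By (6), for all $I\in\mathcal I$ and $J\in\mathcal J$,

$$|u_i-u_j|\le m\sigma\ \ (i,j\in I),\qquad\Big|\sum_{s\in J}(u_s-y_s)\Big|\le\sigma, \tag{7}$$

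$$|p_s-p_{s'}|\le m\sigma\ \ (s,s'\in J),\qquad\Big|\sum_{v\in I\cap V_{out}}r_v-\sum_{s\in I\cap V_{tr}}p_s\Big|\le\sigma. \tag{8}$$

Replacing $\sigma$ by $0$ and $r$ by $u-y$ turns (7)–(8) into a linear system in the labelled values of $u$ and the training values of $p$. If $(\bar u,\bar p)$ solves it, then $\bar u\in\mathcal L_\pi$. A difference $x$ of two points of $\mathcal L_\pi$ is constant on each $I$ and sums to zero on each $J$, so (8) gives

$$\sum_{v\in V_{out}}\bar r_vx_v=\sum_{s\in V_{tr}}\bar p_sx_s=0. \tag{9}$$

Therefore $\bar u_{out}=z_\pi$.

For a solvable linear system, the distance to the solution set is at most a constant times the residual. For an unsolvable one, the residual is bounded away from zero. We have finitely many systems, all determined by the labels. So either $\operatorname{dist}(u_{out},\mathcal C)=O(\sigma)$, or $\sigma$ exceeds a positive constant. In the second case the same bound holds, because $\|u_{out}-y_{out}\|\le\sqrt m$. Letting $\sigma^2\downarrow\Gamma$ proves (4).

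Lemma 3.2 gives $\sum_t\|\nabla F(\theta_t)\|^2\le2/\eta$. With (4) and $\|\cdot\|_1^2\le|E|\,\|\cdot\|^2$, this bounds the number of $\varepsilon$-distant iterates. The predictions thus approach the finite set $\mathcal C$ with increments tending to zero, so they converge. □

Since $\mathcal C$ is finite, a run whose loss falls below that of every collapsed state must reach zero loss. The next theorem gives rates.

**Theorem 3.3.** *The following hold on every connected graph.*

*(i) Let the labels be in $\{0,1\}$, with both values present in $V_{tr}$. If $F_{t_0}\le1/(4m_{tr}^2m_{out})$, then $F_{t_0+t}\le 2m_{tr}^2|E|/(\eta t)$ for all $t\ge1$.*

*(ii) Let $y_{out}$ lie in no $\mathcal L_\pi^{out}$ other than $\mathbb R^{V_{out}}$, which excludes a set of measure zero. There are $\varepsilon_0,c_0>0$, depending only on the labels, such that $F_{t_0}\le\varepsilon_0$ implies $F_{t_0+t}\le e^{-c_0\eta t/|E|}F_{t_0}$ and the convergence of $\theta_t$.*

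*Proof.* (i) Put $a=1/(2m_{tr})$. From time $t_0$ on, $|r_v|\le a$ for all $v$. Let $\phi$ equal $0$ on $[0,a]$, $\frac12$ on $[2a,1-2a]$ and $1$ on $[1-a,1]$, and interpolate linearly. Then $\operatorname{Lip}(\phi)=m_{tr}$ and $\phi(u_v)=y_v$ on $V_{out}$.

By Cauchy–Schwarz, $(B^{-1})_{ss}\ge1/(\mathbf 1^\top B\mathbf 1)=2a$. So (5) gives $u_s\ge2a$ at training nodes with $y_s=1$, and $u_s\le1-2a$ at those with $y_s=0$. Hence $y_s/2\le\phi(u_s)\le(1+y_s)/2$ on $V_{tr}$. The matrix $B^{-1}S$ is stochastic, so $f=B^{-1}S\phi(u)$ satisfies $u/2\le f\le(1+u)/2$. Checking both label values gives $r_v(f_v-y_v)\ge r_v^2/2$ on $V_{out}$. Since $p^\top S\phi(u)=r^\top f$, the first inequality in (6) yields $m_{tr}\Gamma\ge\|r\|^2/2$, that is, $\|\nabla F\|_1\ge F/m_{tr}$. Lemma 3.2 now gives

$$F_{t+1}\le F_t-\frac{\eta}{2m_{tr}^2|E|}F_t^2. \tag{10}$$

So $1/F_t$ increases by at least $\eta/(2m_{tr}^2|E|)$ at each step.

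(ii) Let $d=\|r\|>0$, and suppose that $d\le\sigma$ and $\Gamma\le\sigma^2d$. Build the pattern with $p/d$ in place of $p$. Then (7)–(8) hold for $(u,p/d,r/d)$. For small $\sigma$, (7) shows that $\mathcal L_\pi$ is nonempty and that $y_{out}$ is within $O(\sigma)$ of $\mathcal L_\pi^{out}$. By hypothesis, this forces $\mathcal L_\pi^{out}=\mathbb R^{V_{out}}$.

View (8) with $\sigma=0$ as a homogeneous system in $(p,r)$. By (9), all its solutions have $r=0$. But $(p/d,r/d)$ is within $O(\sigma)$ of a solution and $\|r/d\|=1$, which is impossible for small $\sigma$. Hence $\|\nabla F\|_1\ge c'\sqrt F$ whenever $F\le\varepsilon_0$, with constants depending only on the labels. Lemma 3.2 gives the geometric decay. It also gives $\|\nabla F\|^2\le2F/\eta$, so the steps are summable. □

## 4 Hypergradient scarcity at the end of training

We now ask which edges are supervised when a classification task is fitted. For $\delta\in\mathbb R_{\ge0}^E$, the *cells* of $\delta$ are the connected components of $(V,\{e:\delta_e=0\})$. The *$\delta$-length* of a path is the sum of $\delta$ over its edges.

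**Theorem 4.1.** *Let the labels be in $\{0,1\}$, with both values present in $V_{tr}$, and suppose that $F_t\to0$. There is a nonzero $\delta\in\mathbb Q_{\ge0}^E$ such that:*

*(i) $A_e(t)=t^{-\delta_e+o(1)}$, $\ \eta t\,\nabla F(\theta_t)\to\delta$, and $\eta t\,F_t\to\|\delta\|^2$.*

*(ii) $\delta_e>0$ if and only if $e$ joins two different cells.*

*(iii) Every path from an outer node to a training node of the opposite label has $\delta$-length at least $1/2$.*

*(iv) If each cell contains a training node, then $\delta$ is the unique vector of least norm among the nonnegative vectors that vanish inside the cells and satisfy (iii).*

Every edge between cells thus receives a hypergradient of exact order $1/t$. Every other edge receives $o(1/t)$, even if it touches a labelled node.

**Corollary 4.2.** *Suppose moreover that both labels occur in $V_{out}$. Let $R\subset V$ induce a connected subgraph and meet every path from $V_{out}$ to $V_{tr}$. Then some path inside $R$ receives a total hypergradient of at least $(\frac12-o(1))/(\eta t)$, and the product of its weights is at most $t^{-1/2+o(1)}$.*

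On a grid with well separated labels, for instance, $R$ can be the complement of boxes of radius $k$ around the labelled nodes. The bound does not depend on $k$, so scarcity is transient on every successful run. This is compatible with the bound of [8], whose rate depends on the current weights.

The proofs rest on a lemma about ratios of exponential sums. Let $P(\zeta)=\sum_{a\in\mathcal P}\alpha_ae^{\langle a,\zeta\rangle}$ and $Q(\zeta)=\sum_{b\in\mathcal Q}\beta_be^{\langle b,\zeta\rangle}$ be finite sums with positive coefficients. Let $\mathcal P_w$ and $\mathcal Q_w$ be the exponents that maximize $\langle w,\cdot\rangle$, and put $D(w)=\operatorname{conv}\mathcal P_w-\operatorname{conv}\mathcal Q_w$.

**Lemma 4.3.** *Let $\Psi=\log(P/Q)$ and $\zeta_{t+1}=\zeta_t+h_t\nabla\Psi(\zeta_t)+\nu_t$. Assume that $h_t>0$, that $\tau_t=\sum_{s<t}h_s\to\infty$, and that $\epsilon_t=h_t^2+\|\nu_t\|$ is summable. Then $\zeta_t/\tau_t$ and $\nabla\Psi(\zeta_t)$ converge to the same vector $w$. If $\Psi(\zeta_t)\to\infty$, then $w\ne0$ and $w$ is the point of least norm of $D(w)$.*

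*Proof.* The gradient of $\Psi$ is bounded and Lipschitz. With $\omega_a=\alpha_ae^{\langle a,\zeta\rangle}/P$, the quantity $\langle\nabla\log P,\zeta\rangle-\log P=\sum_a\omega_a\log(\omega_a/\alpha_a)$ is bounded, and likewise for $Q$. So $|\langle\nabla\Psi(\zeta),\zeta\rangle-\Psi(\zeta)|\le K$ for a constant $K$. Write $g_t=\nabla\Psi(\zeta_t)$, $\Psi_t=\Psi(\zeta_t)$ and $\rho_t=\|\zeta_t\|$. Taylor's formula gives

$$\Psi_{t+1}=\Psi_t+h_t\|g_t\|^2+O(\epsilon_t). \tag{11}$$

*Step 1: either $g_t\to0$, or $\rho_t$ grows linearly in $\tau_t$.* Suppose that $\sum h_t\|g_t\|^2<\infty$. Then $\Psi_t$ is bounded. Moreover $\|g_{t+1}\|^2-\|g_t\|^2=O(h_t\|g_t\|^2+\epsilon_t)$, so $\|g_t\|$ converges. Its limit is zero since $\tau_t\to\infty$, and the lemma holds with $w=0$.

Otherwise $\Psi_t\to\infty$ and $\rho_t\to\infty$. Put $\gamma_t=(\Psi_t-K)/\rho_t$. For large $t$ we have $1\le\Psi_t-K\le\langle g_t,\zeta_t\rangle\le\|g_t\|\rho_t$ and

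$$\rho_{t+1}=\rho_t+h_t\langle g_t,\zeta_t\rangle/\rho_t+O(\epsilon_t). \tag{12}$$

Together with (11), this gives

$$\log\frac{\gamma_{t+1}}{\gamma_t}\ge h_t\Big(\frac{\|g_t\|^2}{\Psi_t-K}-\frac{\langle g_t,\zeta_t\rangle}{\rho_t^2}\Big)-O(\epsilon_t)\ge-O(\epsilon_t). \tag{13}$$

As $\Psi$ is Lipschitz, $\gamma_t$ is bounded above, so it converges to some $\gamma>0$. Then $\langle g_t,\zeta_t\rangle/\rho_t\to\gamma$. By (12), $\rho_t\sim\gamma\tau_t$, and hence $\Psi_t\sim\gamma^2\tau_t$. We assume this second case from now on.

*Step 2: $w_t=\zeta_t/\tau_t$ converges.* By (11) and $\sum_{s<t}h_sg_s=\zeta_t+O(1)$,

$$\frac1{\tau_t}\sum_{s<t}h_s\|g_s-w_t\|^2=\frac{\Psi_t}{\tau_t}-\|w_t\|^2+o(1)\longrightarrow0.$$

Let $w_{t_k}\to w$ along a subsequence, so that $\|w\|=\gamma$. The weighted mean of $\|g_s-w\|^2$ over $s<t_k$ tends to zero. Hence $\max_{s\le t_k}\|\zeta_s-\tau_sw\|=o(\tau_{t_k})$, and there are $s_k<t_k$ with $\tau_{s_k}\ge\tau_{t_k}/2$ and $g_{s_k}\to w$.

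Thus $\zeta_{s_k}/\tau_{s_k}\to w$, and the terms of $P$ and $Q$ outside $\mathcal P_w$ and $\mathcal Q_w$ become negligible at $\zeta_{s_k}$. It follows that $w=\lim g_{s_k}\in D(w)$. Since $\langle w,\cdot\rangle$ is constant on $D(w)$, the vector $w$ is its point of least norm. There are finitely many polytopes $D(w)$, hence finitely many accumulation points. The sequence $w_t$ is bounded and $w_{t+1}-w_t\to0$, so it converges.

*Step 3: $g_t\to w$.* Let $P_w,Q_w$ be the sums restricted to $\mathcal P_w,\mathcal Q_w$. The function $\tilde\Psi=\log(P_w/Q_w)-\langle w,\cdot\rangle$ has the same form as $\Psi$, and its gradient is invariant under translation by multiples of $w$. Put $\tilde\zeta_t=\zeta_t-\tau_tw$. By Step 2, for some $\kappa>0$,

$$g_t=w+\nabla\tilde\Psi(\tilde\zeta_t)+O(e^{-\kappa\tau_t}).$$

Since $\sum h_te^{-\kappa\tau_t}<\infty$, the sequence $\tilde\zeta_t$ satisfies the hypotheses of the lemma for $\tilde\Psi$. But $\tilde\zeta_t=o(\tau_t)$, so it falls in the first case of Step 1. Hence $\nabla\tilde\Psi(\tilde\zeta_t)\to0$. □

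*Proof of Theorem 4.1.* Call a rooted forest *wrong at* $v\in V_{out}$ if the root of $v$ has the label opposite to $y_v$, and *wrong* if this holds for some $v$. Let $Z_v>0$ be the sum of $e^{\theta(T)}$ over the forests wrong at $v$. By (5), $F=\sum_vZ_v^2/(m_{out}Z^2)$.

So $\Psi=-\log F$ has the form of Lemma 4.3, and (3) is its recursion with $h_t=\eta F_t$ and $\nu_t=0$. Theorem 3.3(i) gives $\sum h_t^2<\infty$. Also $\tau_t\to\infty$, since otherwise $\theta_t$ would converge and $F_t$ would have a positive limit. Let $w\ne0$ be the limit given by the lemma, and put $\delta=-w/\|w\|^2$. It is rational, because the point of least norm of a rational polytope is rational.

By (11), $1/F_{t+1}-1/F_t\to\eta\|w\|^2$, so $\eta tF_t\to\|\delta\|^2$. As $\nabla F=-F\nabla\Psi$, we get $\eta t\nabla F(\theta_t)\to\delta$. Summing (3) gives $\theta_t/\log t\to-\delta$. This proves (i).

Define the margin $M(x)=\max_Tx(T)-\max_{T\text{ wrong}}x(T)$. The relation $w\in D(w)$ gives

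$$w=2(\bar a-\bar b), \tag{14}$$

where $\bar a$ is an average of edge indicators of forests that maximize $w(T)$, and $\bar b$ is an average of edge indicators of forests that maximize it among wrong forests. Taking the inner product with $w$ gives $\|w\|^2=2M(w)$, that is, $M(-\delta)=\frac12$.

We next show that $\delta\ge0$. Let $E_+=\{e:w_e>0\}$, and let $T'$ be an optimal wrong forest, wrong at $v$. Suppose that the ends of some $e\in E_+$ are not connected in $T'\cap E_+$.

- If they lie in one tree, exchange $e$ with an edge outside $E_+$ on the tree path between them. No node changes its root.
- If they lie in two trees, add $e$ and discard one of the two roots, never that of $v$.

Either move yields a wrong forest of larger weight, a contradiction. So $T'\cap E_+$ is a maximal forest of $E_+$, and $|T'\cap E_+|\ge|T\cap E_+|$ for every forest $T$. By (14), $\sum_{e\in E_+}w_e\le0$. Hence $E_+$ is empty.

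Let $T^*$ minimize $\delta(T)$. Suppose that every component of a spanning subgraph $H$ contains a training node, and that $H$ connects some outer node to a training node of the opposite label. Then $H$ contains a wrong forest. Since $\delta\ge0$ and $M(-\delta)=\frac12$,

$$\delta(H)\ge\delta(T^*)+\tfrac12. \tag{15}$$

Taking for $H$ the union of $T^*$ and a path proves (iii).

For (ii), an edge between cells has $\delta_e>0$ by definition. Conversely, let $\delta_e>0$. By (14), $e$ belongs to an optimal wrong forest $T'$. If both ends of $e$ were in one cell, (15) would apply to $H=(T'\setminus e)\cup\{e':\delta_{e'}=0\}$. But $\delta(H)=\delta(T^*)+\frac12-\delta_e$, a contradiction.

For (iv), we have $\delta(T^*)=0$, so $\bar a$ vanishes between cells and $\delta$ is a positive multiple of $\bar b$ there. Let $\delta'$ be a competitor. Every wrong forest contains a path as in (iii), so $\langle\delta',\bar b\rangle\ge\frac12=\langle\delta,\bar b\rangle$. Hence $\langle\delta'-\delta,\delta\rangle\ge0$, and $\|\delta'\|^2\ge\|\delta\|^2+\|\delta'-\delta\|^2$. □

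*Proof of Corollary 4.2.* The forest $T^*$ is not wrong, since $M(-\delta)>0$. Take two outer nodes with different labels. Their paths to their roots in $T^*$ both meet $R$. Join these two paths by a path inside $R$, and apply (15) to its union with $T^*$. The joining path has $\delta$-length at least $\frac12$, and (i) concludes. □

## 5 Beyond hypergradient scarcity

It remains to understand why a run may end in a collapsed state. Spurious local minima are never the cause.

**Theorem 5.1.** *On every connected graph, every local minimizer of $F$ is a global minimizer.*

*Proof.* Let $A$ be a local minimizer, with predictions $u$ and residual $r$, and let $E_0=\{e:d_eu=0\}$. Changing the weights on $E_0$ leaves $u$ unchanged. So all nearby weights $A''$ that agree with $A$ outside $E_0$ are local minimizers, hence critical points. The formula for the hypergradient then gives

$$d_e\big(B(A'')^{-1}r\big)=0\qquad\text{for all }e\notin E_0.$$

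The left side is a rational function of the weights on $E_0$, so the identity holds for all their positive values.

Now let $A'$ be arbitrary, with predictions $u'$. Let $A''$ equal $A'$ on $E_0$ and $A$ elsewhere, and put $q=B(A'')^{-1}r$. Since $d_eq=0$ outside $E_0$, we also have $B(A')q=r$. Using $B(A')u'=Sy=B(A'')u$,

$$\langle r,u'-u\rangle=q^\top\big(B(A'')-B(A')\big)u=\sum_{e\notin E_0}(A_e-A'_e)\,d_eq\,d_eu=0.$$

Convexity of the loss in the predictions gives $F(A')\ge F(A)$. □

Nevertheless, unless P = NP, no efficient method can always avoid collapse. With binary labels, the constant prediction $\frac12$ has loss $\frac14$.

**Theorem 5.2.** *For every $\varepsilon\in(0,\frac14)$, it is NP-hard to distinguish instances with $\inf F=0$ from instances with $\inf F\ge\frac14-\varepsilon$, even with binary labels and two training nodes.*

*Proof.* A 2-colouring *splits* a set if the set receives both colours. Håstad [9] proved that, for families of 4-element sets and any fixed $\alpha>7/8$, it is NP-hard to distinguish families that can be entirely split from families in which every colouring splits at most a fraction $\alpha$ of the sets. We take $\alpha=0.9$.

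Given a family, define gadgets with two ordered poles $(a,b)$. The gadget of depth $0$ consists of its poles, which are outer nodes labelled $1$ and $0$. The gadget of depth $k+1$ consists of:

- its two poles;
- one node per element, adjacent to both poles;
- one gadget of depth $k$ per set, whose two poles are adjacent to the four element nodes of that set.

Our graph is the gadget of a fixed depth $k\ge1$ with $0.9^k\le2\varepsilon$. Its poles are the training nodes, labelled $1$ and $0$. Its size is polynomial.

Suppose that a colouring splits every set. Use it on the element nodes of every gadget, and colour every first pole $1$ and every second pole $0$. Both colour classes are connected and agree with the labels. Sending the weights between the classes to zero makes $F$ tend to zero.

Suppose instead that no colouring splits more than a fraction $0.9$, and fix any weights. The vector $u$ is harmonic outside $V_{tr}$. By the maximum principle, the values at the element nodes of a gadget lie between $u_a$ and $u_b$. Likewise, the values at the poles $a_\Sigma,b_\Sigma$ attached to a set $\Sigma$ lie between $\min_\Sigma u$ and $\max_\Sigma u$. The length of this last interval is the measure of the thresholds $x$ for which the colouring $\mathbf 1\{u>x\}$ splits $\Sigma$. Averaging over the sets gives

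$$\operatorname{mean}_\Sigma|u_{a_\Sigma}-u_{b_\Sigma}|\le0.9\,|u_a-u_b|.$$

So the mean of $|u_a-u_b|$ over the gadgets of depth $0$ is at most $0.9^k$. Each of them has loss

$$\tfrac12\big[(1-u_a)^2+u_b^2\big]\ge\tfrac14(1-u_a+u_b)^2\ge\tfrac14-\tfrac12|u_a-u_b|.$$

Therefore $F\ge\frac14-\varepsilon$. □

This hardness requires many labels. With few labels, the outer problem only sees small minors of the graph. A *skeleton* is a graph $H$ that contains the labelled nodes and has a training node in each component. Let $F_H^*$ be the infimum of the outer loss on $H$. We call $H$ a *rooted minor* of $\mathcal G$ if its nodes can be represented by disjoint connected subsets of $V$, such that adjacent nodes have adjacent sets and each labelled node belongs to its own set.

**Theorem 5.3.** *We have $\inf F=\min_HF_H^*$, where $H$ ranges over the skeletons with $O(m^4)$ nodes that are rooted minors of $\mathcal G$. For fixed $m$ and rational labels, $\inf F$ can be computed to accuracy $\varepsilon$ in time $|E|^{1+o(1)}$ plus a polynomial in $\log(1/\varepsilon)$ and the bit size of the labels.*

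*Proof.* Let $H$ be a weighted skeleton that is a rooted minor, and enlarge its sets to cover $V$. Give weight $\Lambda$ to the edges inside the sets, the weight from $H$ to one representative of each edge of $H$, and $1/\Lambda$ to all other edges. As $\Lambda\to\infty$, the dominant forests in (5) span each set and use no edge of weight $1/\Lambda$. The predictions therefore tend to those on $H$, and $\inf F\le F_H^*$.

Conversely, fix weights on $\mathcal G$. Orient each edge with $d_eu\ne0$ towards the smaller value. The currents $A_e|d_eu|$ form an acyclic flow with net outflow $y_s-u_s$ at training nodes and zero elsewhere. Call a node *active* if it is a training node or meets an oriented edge. Join each outer node $v$ to a nearest active node $v^*$, using one breadth-first forest grown from the active nodes. The value of $u$ is constant along these connecting paths. Let $X$ consist of $V_{tr}$ and the nodes $v^*$, so $|X|\le m$.

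Decompose the flow into paths between training nodes, and cut these at every node of $X$. Reroute each piece along the unique shortest directed path between its ends, for fixed generic edge lengths. Net outflows are preserved, and each node of $X\setminus V_{tr}$ still carries flow. At most $m^2$ paths are now used. Any two visit their common nodes in the same order, so by uniqueness they intersect in a subpath.

Keep only these paths, the connecting paths and the labelled nodes. Give each edge carrying flow the weight (new flow)$/|d_eu|$, and each connecting edge weight $1$. On this subgraph $u$ still solves $(S+L)u=Sy$, and each component contains a training node. The outer loss is therefore unchanged.

A node of degree other than two is labelled, belongs to $X$, is an end of the intersection of two flow paths, or is a merging point of connecting paths. There are $O(m^4)$ such nodes. Eliminating the unlabelled nodes of degree two by the series law and merging parallel edges gives the required skeleton.

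For fixed $m$ there are finitely many candidates $H$. Each can be tested for rooted minor containment in time $|E|^{1+o(1)}$ [12, Theorem 1.1]. Each $F_H^*$ is the infimum of a rational function of a bounded number of positive variables. It can be approximated by bisection, since the existential theory of the reals is decidable in polynomial time in fixed dimension [16]. □

## 6 Examples

We show that both outcomes of Theorem 3.1 occur on open sets of initializations. First, training can select any compatible cut, wherever it lies.

**Proposition 6.1.** *Let $V_{tr}$ contain one node of each binary label. Let $V=V_0\sqcup V_1$, where each $V_j$ is connected and all its labelled nodes have label $j$. Let $C$ be the set of edges between the two parts. If $\Lambda$ is large enough and $\|\theta_0+\Lambda\mathbf 1_C\|<1$, then $F_t\to0$ and $\delta=\frac12\mathbf 1_C$.*

*Proof.* Put $x_0=-\mathbf 1_C/\sqrt{|C|}$, so that $M(x_0)=1/\sqrt{|C|}$. For $x$ in a neighbourhood $U$ of $x_0$, an optimal forest consists of spanning trees of $V_0$ and $V_1$. Adding any $e\in C$ and keeping a suitable root makes it wrong. So $M(x)\le-x_e$, and averaging over $C$ gives $M(x)\le\langle x,x_0\rangle/\sqrt{|C|}$ on $U$.

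Below, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in $t$ and $\theta_0$. Since $-\log F=2M+O(1)$, we have $F_0=o(1)$. Then (10) gives $F_t\to0$ and $\sum_t h_t^2=o(1)$. Inequality (13) applies from $t=0$ and yields $M(\theta_t/\|\theta_t\|)\ge1/\sqrt{|C|}-o(1)$.

Thus whenever $\theta_t/\|\theta_t\|$ lies in $U$, it lies within $o(1)$ of $x_0$. Its increments are $o(1)$, so it never leaves $U$. Lemma 4.3 allows only finitely many limit directions, so the limit is $x_0$ for large $\Lambda$. The normalization $M(-\delta)=\frac12$ concludes. □

Each edge of $C$ then receives the hypergradient $(1+o(1))/(2\eta t)$, regardless of its distance to the labels. Moreover $F_t\sim|C|/(4\eta t)$, so the order $|E|/t$ in Theorem 3.3(i) cannot be improved.

Second, training can fail when every node is labelled.

**Proposition 6.2.** *There is a fully labelled graph on 12 nodes with $\inf F=0$, on which $F_t\ge1/20$ for all $t$ from a nonempty open set of initializations.*

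*Proof.* Take $K_{2,10}$. Its two hubs $a,b$ are outer nodes labelled $1$ and $0$. The other nodes are one training node and four outer nodes of each label. Keeping only the edges between equal labels gives $F\to0$. Keeping only the edges between different labels gives $u_a\to0$, $u_b\to1$ and $F\to\frac15$. So the open set $\{F<\frac14,\ u_a<u_b\}$ is nonempty.

If $u_a=u_b$, all outer predictions coincide and $F\ge\frac14$. By Lemma 3.2, $F\le F_t$ on the segment from $\theta_t$ to $\theta_{t+1}$, so the open set is invariant. On it, $10F\ge(1-u_a)^2+u_b^2\ge\frac12$. □

## 7 Conclusion

We followed bilevel edge refinement with the Laplacian regularization to the end of training. Its outer predictions converge on every graph, to one of finitely many states fixed by the labels. When binary labels are fitted, the method learns a cut, and the hypergradient concentrates on that cut at any distance from the labels. Failure can occur without any unlabelled node, and it is unavoidable for efficient algorithms unless P = NP.

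These results concern scalar labels, the squared loss and descent on the log-weights. The constant $c$ in (4) is not explicit and may deteriorate quickly with $m$. We do not bound the time spent near a collapsed state, where distance may still cause long plateaus, and we make no claim about test accuracy. Vector-valued labels and latent graph models remain open.
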